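# Avoiding the Maratos Effect in Elastic SQP by Decreasing the $L_1$ Penalty Parameters: Degenerate Convex Programs with Positive Definite Lagrangian Hessians

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An explicit rule is given for the penalty parameters of a sequential quadratic programming method that uses Fletcher's elastic subproblem and backtracking on the $L_1$ exact penalty function. The problem is assumed to be smooth and convex, with a Kuhn-Tucker point at which the Hessian of the Lagrangian is positive definite for every multiplier. No constraint qualification or strict complementarity is needed, and the multiplier set may be unbounded. From any starting point, the method either stops at the solution, or eventually accepts every unit step and converges Q-superlinearly. This is proved for regularized exact Hessians and, when second derivatives are Lipschitz continuous, for regularized BFGS updates from any positive definite initial matrix.

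**Key Words:** Maratos effect, sequential quadratic programming, $L_1$ exact penalty function, degeneracy, BFGS update.

## 1. Introduction

Consider the problem

$$\text{NLP:}\qquad \text{minimize } f(x),\ x\in\mathbf R^n,\qquad \text{subject to } c_i(x)\le 0,\quad i=1,\dots,m.$$

An iteration of sequential quadratic programming (SQP) moves from $x^k$ to

$$x^{k+1}=x^k+\alpha^kd^k,\qquad 0<\alpha^k\le1. \tag{1.1}$$

In the classical method the direction is found by solving, at $x=x^k$,

$$\text{QP:}\qquad \text{minimize } d^T\nabla f(x)+\tfrac12d^THd\qquad\text{subject to } c_i(x)+d^T\nabla c_i(x)\le0,\quad i=1,\dots,m,$$

where $H$ approximates the Hessian of the Lagrangian $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Han [16] selects the steplength by reducing

$$P(x,\mu)=f(x)+\sum\mu_i\,c_i(x)^+. \tag{1.2}$$

A reduction is possible when $H$ is positive definite and the multiplier $\lambda$ of QP obeys

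$$\lambda\le\mu. \tag{1.3}$$

Maratos [19] found that such a line search can refuse $\alpha^k=1$ arbitrarily close to a solution $x^*$. An example of Powell [25] shows that, with a non-convex constraint, this can happen for every $\mu>0$.

Coope [8, Theorem 2.1] proved that convex problems behave better. He assumes independent active constraint normals, strict complementarity, exact second derivatives, and convergence of the iteration with unit steps. If the penalty parameters exceed the optimal multipliers $\lambda_i^*$ on the active set $I^*$, he obtains

$$P(x+d,\mu)-P(x,\mu)\le-\tfrac12d^T\Big[\nabla^2f(x^*)+\sum_{i\in I^*}(2\lambda_i^*-\mu_i)\nabla^2c_i(x^*)\Big]d+o(\|d\|^2). \tag{1.4}$$

So the unit step eventually gives descent if the bracketed matrix is positive definite. This condition restricts $\mu$ to a range that depends on the unknown $\lambda^*$, and Coope points out that early iterations may drive $\mu$ beyond it. When the constraint normals are dependent, there may be no fixed $\mu$ that both satisfies (1.3) and avoids the effect. An example is given in section 5.

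The question addressed here is whether suitable parameters can be generated automatically, from any starting point, and for degenerate problems too. We use Fletcher's elastic form [11] of the subproblem,

$$\text{EQP:}\qquad \text{minimize } d^T\nabla f(x)+\tfrac12d^THd+\sum\mu_i\big(c_i(x)+d^T\nabla c_i(x)\big)^+,$$

which gives the same direction as QP whenever (1.3) holds. Apart from a reset that is proved to occur only finitely often, the parameters are updated by

$$\mu_i^{k+1}=\min\{\mu_i^k,\ \lambda_i^k+\epsilon_k\}, \tag{1.5}$$

where $\lambda^k$ is a multiplier of EQP and $\epsilon_k$ is computed from a residual. The vector $\mu^k$ also serves as the multiplier estimate in $H^k$.

The main result is Theorem 4.2. It applies to every twice continuously differentiable convex problem having a Kuhn-Tucker point at which the Hessian of the Lagrangian is positive definite for all multipliers. This hypothesis follows from those under which (1.4) gives descent. Unless the method stops at $x^*$, the parameters decrease to a Lagrange multiplier, all but finitely many unit steps give sufficient descent, and $x^k\to x^*$ Q-superlinearly.

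Thus Coope's assumptions of independence, strict complementarity and convergence are all removed, and no knowledge of $\lambda^*$ is needed. If the second derivatives are Lipschitz continuous near $x^*$, they need not be evaluated, because the theorem also holds for BFGS matrices. Later work on the Maratos effect and on degenerate problems is compared with this result in section 5.

## 2. The Degenerate Convex Programming Problem

Norms are Euclidean unless marked otherwise. Inequalities and minima of vectors are componentwise, and $\mathbf 1$ is the vector of ones. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. Derivatives of $L$ are taken with respect to $x$, and we write

$$G(x,\lambda)=\nabla^2L(x,\lambda),\qquad v(x)=\sum c_i(x)^+.$$

Three assumptions are in force in sections 2–4.

i) The functions $f,c_1,\dots,c_m$ are convex and twice continuously differentiable on $\mathbf R^n$.

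ii) There is a feasible point $x^*$ whose multiplier set

$$\Lambda=\{\nu\ge0:\ \nabla L(x^*,\nu)=0,\ \ \nu^Tc(x^*)=0\} \tag{2.1}$$

is not empty.

iii) The matrix $G(x^*,\nu)$ is positive definite for every $\nu\in\Lambda$.

A fourth assumption is used only where it is mentioned.

iv) The second derivatives of $f,c_1,\dots,c_m$ are Lipschitz continuous near $x^*$.

Assumption iii) is automatic if $\nabla^2f(x^*)$ is positive definite, but it also allows linear objectives. Linear equality constraints may be included as pairs of inequalities. We put $f^*=f(x^*)$, and we call $\mu$ **exact** if $\mu\ge\nu$ for some $\nu\in\Lambda$. By convexity, $G(x,\mu)\succeq G(x,\nu)\succeq0$ whenever $\mu\ge\nu\ge0$.

For $\mu\ge0$ and positive definite $H$, problem EQP has a unique solution $d$. Put $\ell_i=c_i(x)+d^T\nabla c_i(x)$. The solution is characterized by the existence of a multiplier $\lambda$, possibly not unique, such that

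$$Hd+\nabla L(x,\lambda)=0, \tag{2.2}$$

$$0\le\lambda\le\mu,\qquad \lambda_i\ell_i=\mu_i\ell_i^+,\quad i=1,\dots,m. \tag{2.3}$$

Conditions (2.3) imply

$$(\lambda-\nu)^T\ell\ge0\qquad\text{whenever } 0\le\nu\le\mu. \tag{2.4}$$

The change in $P$ predicted by linearization is

$$\Delta=d^T\nabla f(x)+\sum\mu_i\big(\ell_i^+-c_i(x)^+\big)=-d^THd-\big[P(x,\mu)-L(x,\lambda)\big], \tag{2.5}$$

where the second form comes from (2.2) and (2.3). The term in square brackets is non-negative, so $\Delta\le-d^THd$.

The first lemma is the argument behind (1.4), due to Coope, written for EQP and with an exact remainder.

**Lemma 2.1**

For every $x$, every $\mu\ge0$, every positive definite $H$ and every $\alpha\in(0,1]$,

$$P(x+\alpha d,\mu)-P(x,\mu)\le\alpha\Delta+\alpha^2\int_0^1(1-t)\,d^TG(x+t\alpha d,\mu)\,d\;dt. \tag{2.6}$$

**Proof:**

Taylor's formula gives $c_i(x+\alpha d)=(1-\alpha)c_i(x)+\alpha\ell_i+R_i$, where

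$$R_i=\alpha^2\int_0^1(1-t)\,d^T\nabla^2c_i(x+t\alpha d)\,d\;dt\ge0.$$

Hence $c_i(x+\alpha d)^+\le(1-\alpha)c_i(x)^++\alpha\ell_i^++R_i$. Multiply by $\mu_i$, sum over $i$, and add the corresponding expansion of $f$. □

**Lemma 2.2**

There are constants $\kappa,R>0$ such that $G(x,\mu)\succeq\kappa I$ whenever $\mu$ is exact and $\|x-x^*\|\le R$. With $\omega(t)=\tfrac12\kappa t\min\{t,R\}$, the inequalities

$$P(x,\mu)-f^*\ \ge\ L(x,\nu)-f^*\ \ge\ \omega(\|x-x^*\|) \tag{2.7}$$

hold for all $x\in\mathbf R^n$, $\nu\in\Lambda$ and $\mu\ge\nu$. In particular $x^*$ is the only solution of NLP.

**Proof:**

The polyhedron $\Lambda$ lies in the non-negative orthant. Each of its points is therefore a convex combination of its finitely many vertices plus a non-negative vector. By iii) and continuity, we can choose $\kappa,R$ so that the matrix inequality holds when $\mu$ is a vertex. Since $G(x,\mu)$ is affine and non-decreasing in $\mu$, it then holds for every exact $\mu$.

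For $\nu\in\Lambda$, the convex function $L(\cdot,\nu)$ has value $f^*$ and zero gradient at $x^*$. This gives the second inequality of (2.7) in the ball of radius $R$, and convexity along rays extends it outside the ball. The first inequality follows from $0\le\nu\le\mu$. □

The next result tells us how far the parameters can be lowered without losing exactness. It is an error bound of the type studied by Hager and Gowda [15]. We need a version in which the multiplier lies below $\mu$ and the dependence on the size of $\mu$ is explicit.

**Theorem 2.3**

There are constants $K,\eta>0$, depending only on NLP, with the following property. Let $N\ge1$, let $\mu\le N\mathbf 1$ be exact, and let $\lambda,\ell$ satisfy (2.3). For $z\in\mathbf R^n$ put

$$r=\|\nabla L(z,\lambda)\|+\|c(z)-\ell\|.$$

If $Nr\le\eta$, then

$$\|z-x^*\|\le\min\{R,\ KNr\}, \tag{2.8}$$

and there is a vector $\nu\in\Lambda$ such that

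$$\nu\le\mu,\qquad\|\lambda-\nu\|\le KN^2r. \tag{2.9}$$

**Proof:**

Let $\nu$ be the point of $\{\nu\in\Lambda:\nu\le\mu\}$ nearest to $\lambda$. Put $t=\|z-x^*\|$ and $\tau=\|\lambda-\nu\|$, so that $\tau\le\sqrt m\,N$. Convexity of $L(\cdot,\lambda)$, followed by (2.4) and (2.7), gives

$$\begin{aligned}f^*+\lambda^Tc(x^*)=L(x^*,\lambda)&\ge L(z,\lambda)-rt\\&=L(z,\nu)+(\lambda-\nu)^Tc(z)-rt\\&\ge f^*+\omega(t)-r\tau-rt.\end{aligned}$$

Because $\lambda^Tc(x^*)\le0$, this says that

$$\omega(t)+|\lambda^Tc(x^*)|\le r(t+\tau). \tag{2.10}$$

If $t\ge R$, then (2.10) implies $\tfrac12\kappa Rt\le\eta(1+\sqrt m/R)\,t$. We choose $\eta$ so small that this is false. Thus $t<R$, and so $\|\nabla L(x^*,\lambda)\|\le r+C_1Nt$, where $C_1$ depends only on NLP.

Hoffman's theorem [17] states that the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant $h$ times the norm of the violation. The constant depends on the coefficient matrix but not on the right hand side. We apply it to the system consisting of (2.1) and $\nu\le\mu$, so $h$ is independent of $\mu$. Using (2.10),

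$$\tau\le h\big(\|\nabla L(x^*,\lambda)\|+|\lambda^Tc(x^*)|\big)\le h\big(r+C_1Nt+r(t+\tau)\big).$$

We may require $\eta\le\min\{1,1/(2h)\}$. Since $r\le\eta$, it follows that $\tau\le C_2(r+Nt)$ with $C_2=2h(1+C_1)$. Substitution in (2.10) yields

$$\tfrac12\kappa t^2\le(1+C_2)\,r\,(r+Nt).$$

Hence either $t\le r$ or $t\le4(1+C_2)Nr/\kappa$. Together with $\tau\le C_2(r+Nt)$, this proves (2.8) and (2.9) for a suitable $K$. □

## 3. Sufficient Descent and Global Convergence

We now define the method. Choose $x^1\in\mathbf R^n$, $N_1\ge1$, $\beta\in(0,1)$ and $\rho\in(0,\tfrac12)$, and set $\mu^1=N_1\mathbf 1$, $\delta_1=1$. Iteration $k$ has four steps.

**Step 1.** Solve EQP with the data $x^k,H^k,\mu^k$, obtaining $d^k,\ell^k,\Delta_k$ and any multiplier $\lambda^k$.

**Step 2.** Define $x^{k+1}$ by (1.1), where $\alpha^k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which

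$$P(x^k+\alpha d^k,\mu^k)\le P(x^k,\mu^k)+\rho\alpha\Delta_k. \tag{3.1}$$

**Step 3.** Calculate

$$r_k=\|\nabla L(x^{k+1},\lambda^k)\|+\|c(x^{k+1})-\ell^k\|,\qquad\epsilon_k=\min\{N_k,\ N_k^3r_k\}. \tag{3.2}$$

**Step 4.** If $v(x^{k+1})>\epsilon_k$, make the **reset**

$$N_{k+1}=2N_k+|f(x^{k+1})|+4v(x^{k+1}),\qquad\mu^{k+1}=N_{k+1}\mathbf 1,\qquad\delta_{k+1}=1. \tag{3.3}$$

Otherwise, stop if $r_k=0$, and if $r_k>0$ set

$$N_{k+1}=N_k,\qquad\mu^{k+1}=\min\{\mu^k,\ \lambda^k+\epsilon_k\mathbf 1\},\qquad\delta_{k+1}=\min\{\delta_k,r_k\}. \tag{3.4}$$

Two choices of matrix are considered. The **Newton version** takes

$$H^k=G(x^k,\mu^k)+\delta_kI. \tag{3.5}$$

The **BFGS version** starts from any symmetric positive definite $H^1$ and takes

$$H^{k+1}=H^k-\frac{H^kss^TH^k}{s^TH^ks}+\frac{yy^T}{y^Ts}, \tag{3.6}$$

where $s=x^{k+1}-x^k$ and $y=\nabla L(x^{k+1},\mu^k)-\nabla L(x^k,\mu^k)+\delta_ks$. The update is skipped if $s=0$. Adding a multiple of $s$ to $y$ is a device of Li and Fukushima [18]. We have

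$$y=A^ks,\qquad A^k=\int_0^1G(x^k+ts,\mu^k)\,dt+\delta_kI. \tag{3.7}$$

Since $\delta_k>0$, every $H^k$ is positive definite in both versions, and Lemma 2.1 shows that Step 2 is finite. If the method stops, then $\nabla L(x^{k+1},\lambda^k)=0$ and $c(x^{k+1})=\ell^k\le0$. By (2.3), $x^{k+1}$ is then a Kuhn-Tucker point, so it equals $x^*$. If $d^k=0$, then $r_k=0$ and the iteration either stops or resets.

From now on we suppose that the method does not stop, and we write $P_k=P(x^k,\mu^k)$. Always $0\le\mu^k\le N_k\mathbf 1$, and on an iteration without a reset

$$P_{k+1}\le P(x^{k+1},\mu^k)\le P_k-\rho\alpha^k|\Delta_k|. \tag{3.8}$$

**Lemma 3.1**

Only finitely many resets occur.

**Proof:**

Fix $\nu^\circ\in\Lambda$. Choose $C$ so that $f(z)-f^*$ and $v(z)$ are both at most $C\|z-x^*\|$ when $\|z-x^*\|\le R$. Let $V$ be the maximum of $v$ on the compact set $\{z:\omega(\|z-x^*\|)\le2CK\}$.

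Each reset at least doubles $N_k$. So if there were infinitely many, one of them would produce a value

$$N=N_j\ge\max\{2\|\nu^\circ\|_\infty,\ 1/\eta,\ K,\ CK,\ V,\ |f^*|,\ 8\}.$$

We show by induction that no later reset occurs. The vector $\mu^j=N\mathbf 1$ is exact. Suppose that $k\ge j$, that none of the iterations $j,\dots,k-1$ resets, and that $\mu^k$ is exact. There are two cases.

First let $\epsilon_k<N$. Then $\epsilon_k=N^3r_k$ and $N^2r_k<1$, so Theorem 2.3 applies at $z=x^{k+1}$. It gives $v(x^{k+1})\le CKNr_k\le\epsilon_k$, so there is no reset. The multiplier in (2.9) satisfies both $\nu\le\mu^k$ and $\nu\le\lambda^k+\epsilon_k\mathbf 1$, so $\mu^{k+1}$ is exact. In addition,

$$P_{k+1}-f^*\le(1+N)\,CKNr_k\le2CK. \tag{3.9}$$

Next let $\epsilon_k=N$. It suffices to prove $v(x^{k+1})\le N$, for then there is no reset and (3.4) gives $\mu^{k+1}=\mu^k$. If the first case occurred on one of the iterations $j,\dots,k-1$, then (3.8) and (3.9) give $P(x^{k+1},\mu^k)-f^*\le2CK$. By (2.7), $v(x^{k+1})\le V\le N$. If it did not occur, then $\mu^k=N\mathbf 1$, and (2.7), (3.8), (3.3) give

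$$f^*+\tfrac12Nv(x^{k+1})\le L(x^{k+1},\nu^\circ)+\tfrac12Nv(x^{k+1})\le P(x^{k+1},N\mathbf 1)\le P_j\le N+\tfrac14N^2.$$

Hence $v(x^{k+1})\le4+\tfrac12N\le N$. This completes the induction. □

We discard the iterations up to and including the last reset, and renumber. Then $N_k=N$ is constant, although it need not be as large as in the proof above. The sequences $\mu^k$, $\delta_k$, $P_k$ are non-increasing. Also $d^k\ne0$, $r_k>0$ and $v(x^{k+1})\le\epsilon_k\le N$ for all $k$. Inequality (2.7) shows that

$$\omega(\|x^{k+1}-x^*\|)\le L(x^{k+1},\nu^\circ)-f^*\le P_1-f^*+N\|\nu^\circ\|_\infty.$$

So the iterates are bounded, $P_k$ is bounded below, and (3.8) gives

$$\sum_k\alpha^k|\Delta_k|<\infty. \tag{3.10}$$

We do not yet know that the BFGS matrices are bounded. We therefore call iteration $k$ **$b$-regular** if

$$\max\{\|d^k\|^2,\ \|H^kd^k\|^2\}\le b\,(d^k)^TH^kd^k. \tag{3.11}$$

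The proof of part (b) below is the trace-determinant argument of Byrd and Nocedal [4].

**Lemma 3.2**

(a) For each $b>0$, the steplengths of the $b$-regular iterations are bounded away from zero. Along any infinite sequence of such iterations, $d^k\to0$ and $r_k\to0$.

(b) Suppose either that $\inf\delta_k>0$, or that $x^k\to x^*$ and every $\mu^k$ is exact. Then there are $b$ and $k_1$ such that, for every $J\ge1$, at least half of the iterations $k_1,\dots,k_1+J-1$ are $b$-regular.

**Proof:**

(a) The vectors $H^kd^k=-\nabla L(x^k,\lambda^k)$ are bounded, and (3.11) implies $\|d^k\|\le b\|H^kd^k\|$. So the segments $[x^k,x^k+d^k]$ of the $b$-regular iterations lie in a fixed compact set. On this set $G(\cdot,\mu^k)\preceq G(\cdot,N\mathbf 1)\preceq MI$ for some $M>0$. The right hand side of (2.6) is then at most $-\alpha|\Delta_k|(1-\tfrac12\alpha Mb)$, whence

$$\alpha^k\ge\min\{1,\ 2\beta(1-\rho)/(Mb)\}.$$

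By (3.10), $\Delta_k\to0$ along these iterations. By (2.5) and (3.11), $d^k$ and $H^kd^k$ also tend to zero. Finally, (2.2), (3.2) and the boundedness of $x^k,\lambda^k$ give $r_k=O(\|d^k\|+\|H^kd^k\|)$.

(b) Under either hypothesis there are $k_1$ and $0<a\le M$ such that, for $k\ge k_1$, the eigenvalues of the matrices (3.5) and $A^k$ lie in $[a,M]$. Under the second hypothesis this uses Lemma 2.2. In the Newton version, every iteration $k\ge k_1$ is therefore $b$-regular with $b=\max\{1/a,M\}$.

For the BFGS version, define $\psi(H)=\operatorname{tr}H-\ln\det H$ on positive definite matrices. Since $t-\ln t\ge\max\{1,t/2\}$ for $t>0$,

$$\psi(H)\ge\max\{n,\ \tfrac12\operatorname{tr}H\}. \tag{3.12}$$

Put $q_k=s^TH^ks/\|s\|^2$ and $w_k=\|H^ks\|^2/s^TH^ks$, so that $w_k\ge q_k$. The update (3.6) multiplies the determinant by $y^Ts/s^TH^ks$. Consequently

$$\psi(H^{k+1})=\psi(H^k)-(w_k-\ln q_k)+\frac{\|y\|^2}{y^Ts}-\ln\frac{y^Ts}{\|s\|^2}. \tag{3.13}$$

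By (3.7), the last two terms total at most $M-\ln a$. Let $\theta=\psi(H^{k_1})+M-\ln a$. Summing (3.13) shows that the average of $w_k-\ln q_k$ over $k_1\le k<k_1+J$ is at most $\theta$. These numbers satisfy $w_k-\ln q_k\ge w_k/2>0$, so at least half of them do not exceed $2\theta$. For those iterations, $w_k\le4\theta$ and $q_k\ge\exp(-2\theta)$. As $s$ is a positive multiple of $d^k$, they are $b$-regular with $b=\max\{4\theta,\exp(2\theta)\}$. □

**Theorem 3.3**

Under assumptions i)–iii), in either version, $\delta_k\to0$, the vectors $\mu^k$ decrease to some $\lambda^*\in\Lambda$, and $x^k\to x^*$ at least R-linearly.

**Proof:**

If $\inf\delta_k>0$, Lemma 3.2 provides a subsequence on which $r_k\to0$. This contradicts $\delta_{k+1}\le r_k$. Thus $\delta_k\to0$, and since every $r_k$ is positive, (3.4) shows that $r_k\to0$ on a subsequence. We refine this subsequence so that $x^{k+1}\to\bar x$ and $\lambda^k\to\lambda^*$ along it.

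By (3.2), $\nabla L(\bar x,\lambda^*)=0$ and $\ell^k\to c(\bar x)$. The bound $v(x^{k+1})\le N^3r_k$ shows that $\bar x$ is feasible, and (2.3) then gives $\lambda_i^*c_i(\bar x)=0$. So $\bar x$ is a Kuhn-Tucker point. Hence $\bar x=x^*$ and $\lambda^*\in\Lambda$. Now

$$\mu^{k+1}-\epsilon_k\mathbf 1\le\lambda^k\le\mu^k\qquad\text{for all }k. \tag{3.14}$$

Taking limits along the subsequence shows that the monotone sequence $\mu^k$ has limit $\lambda^*$. In particular every $\mu^k$ is exact.

The numbers $E_k=P_k-f^*$ are non-increasing, and $E_{k+1}\to0$ along the subsequence. So $E_k\to0$, and (2.7) gives $x^k\to x^*$.

To obtain the rate, take $b$ and $k_1$ from Lemma 3.2(b), and consider a $b$-regular iteration with $\|x^k-x^*\|\le R$. Convexity and (2.2) give

$$f^*\ge L(x^*,\lambda^k)\ge L(x^k,\lambda^k)-\|H^kd^k\|\,\|x^k-x^*\|.$$

Combining this with (2.5), (2.7) and (3.11), we find

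$$E_k\le|\Delta_k|+\sqrt{b|\Delta_k|}\,\sqrt{2E_k/\kappa}\le(1+b/\kappa)|\Delta_k|+\tfrac12E_k.$$

By (3.8) and Lemma 3.2(a), each such iteration multiplies $E_k$ by at most a fixed factor less than one. The other iterations do not increase $E_k$. Lemma 3.2(b) now shows that $E_k\to0$ R-linearly, and (2.7) gives the same conclusion for $\|x^k-x^*\|$. □

## 4. Unit Steplengths and Superlinear Convergence

Let $W=G(x^*,\lambda^*)$, where $\lambda^*$ is the limit in Theorem 3.3. The usual analysis of the BFGS update [4] compares $y$ with $Ws$ and requires the relative errors to be summable. That would call for $\sum\|\mu^k-\lambda^*\|<\infty$, which we have not established. However, a bounded monotone sequence has finite total variation. This is enough if the reference matrix in the argument of [4] is allowed to change with $k$.

**Lemma 4.1**

In the Newton version, and under assumption iv) in the BFGS version, the matrices $H^k$ and their inverses are bounded, and

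$$(H^k-W)d^k=o(\|d^k\|). \tag{4.1}$$

**Proof:**

In the Newton version $H^k\to W$ by Theorem 3.3, so we consider the BFGS version. For large $k$ we have $A^k\succeq\kappa I$, and assumption iv) gives

$$A^k=G(x^*,\mu^k)+\delta_kI+O(\|x^k-x^*\|+\|x^{k+1}-x^*\|).$$

The last term is summable by Theorem 3.3, and $\mu^k$, $\delta_k$ are monotone and bounded. Hence $A^k\to W$, and the numbers $\gamma_k=\|A^{k+1}-A^k\|/\kappa$ have a finite sum.

Define

$$\Psi(H,A)=\psi(A^{-1/2}HA^{-1/2})=\operatorname{tr}(A^{-1}H)-\ln\det H+\ln\det A.$$

For large $k$, both $A^{k+1}\preceq(1+\gamma_k)A^k$ and $(A^{k+1})^{-1}\preceq(1+\gamma_k)(A^k)^{-1}$ hold. So (3.12) gives, for any positive definite $H$,

$$\Psi(H,A^{k+1})\le\Psi(H,A^k)+\gamma_k\operatorname{tr}\big((A^k)^{-1}H\big)+n\gamma_k\le(1+3\gamma_k)\Psi(H,A^k). \tag{4.2}$$

Formula (3.6) keeps its form under the change of variables

$$\tilde H=(A^k)^{-1/2}H^k(A^k)^{-1/2},\qquad\tilde s=(A^k)^{1/2}s,\qquad\tilde y=(A^k)^{-1/2}y,$$

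and $\tilde y=\tilde s$ by (3.7). Let $\tilde q_k,\tilde w_k$ be the quantities $q_k,w_k$ formed from $\tilde H,\tilde s$, and put $\Psi_k=\Psi(H^k,A^k)$. Identity (3.13) becomes

$$\Psi(H^{k+1},A^k)=\Psi_k-\sigma_k,\qquad\sigma_k=(\tilde w_k-\tilde q_k)+(\tilde q_k-1-\ln\tilde q_k),$$

where both parts of $\sigma_k$ are non-negative. With (4.2) this yields

$$\Psi_{k+1}\le(1+3\gamma_k)(\Psi_k-\sigma_k).$$

Therefore $\Psi_k$ is bounded, which keeps the eigenvalues of $H^k$ away from zero and infinity. Moreover $\sigma_k\le\Psi_k-\Psi_{k+1}+3\gamma_k\Psi_k$, so $\sum\sigma_k<\infty$. It follows that $\tilde q_k\to1$ and $\tilde w_k\to1$, and hence

$$\|(\tilde H-I)\tilde s\|^2/\|\tilde s\|^2=\tilde q_k\tilde w_k-2\tilde q_k+1\to0.$$

This means that $(H^k-A^k)s=o(\|s\|)$. Since $A^k\to W$ and $s=\alpha^kd^k$, we obtain (4.1). □

**Theorem 4.2**

Let assumptions i)–iii) hold, and for the BFGS version let iv) hold as well. Apply the method of section 3 from any $x^1$ and any $N_1\ge1$, with any symmetric positive definite $H^1$ in the BFGS version. Then either it stops at $x^*$, or the following statements are true.

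(a) After finitely many iterations, $\mu^k$ and $P(x^k,\mu^k)$ are non-increasing. The iterates converge to $x^*$, and $\mu^k$ and $\lambda^k$ converge to the same multiplier $\lambda^*\in\Lambda$.

(b) The full step satisfies

$$P(x^k+d^k,\mu^k)-P(x^k,\mu^k)\le\big(\tfrac12-o(1)\big)\Delta_k, \tag{4.3}$$

and $\alpha^k=1$ for all sufficiently large $k$.

(c) The convergence is Q-superlinear: $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.

**Proof:**

By Lemma 4.1, all iterations are $b$-regular for a single $b$. Lemma 3.2(a) therefore gives $d^k\to0$ and $r_k\to0$ along the whole sequence. So $\epsilon_k\to0$, and (3.14) gives $\lambda^k\to\lambda^*$. The rest of (a) is contained in Lemma 3.1, inequality (3.8) and Theorem 3.3.

Next apply Lemma 2.1 with $\alpha=1$. Because $\mu^k\to\lambda^*$, the matrix in the integral tends to $W$ uniformly in $t$. Using (4.1) and then (2.5),

$$\begin{aligned}P(x^k+d^k,\mu^k)-P(x^k,\mu^k)&\le\Delta_k+\tfrac12(d^k)^TH^kd^k+o(\|d^k\|^2)\\&\le\tfrac12\Delta_k+o(\|d^k\|^2).\end{aligned}$$

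Since $\|d^k\|^2\le b|\Delta_k|$, this is (4.3). As $\rho<\tfrac12$, the test (3.1) is eventually passed with $\alpha=1$, which proves (b).

For large $k$ we now have $x^{k+1}=x^k+d^k$. Equation (2.2), the limit $\lambda^k\to\lambda^*$ and (4.1) give

$$\nabla L(x^{k+1},\lambda^k)=(W-H^k)d^k+o(\|d^k\|)=o(\|d^k\|).$$

Also $c(x^{k+1})-\ell^k=O(\|d^k\|^2)$, so $r_k=o(\|d^k\|)$. Every $\mu^k$ is exact and eventually $Nr_k\le\eta$. Theorem 2.3 therefore yields

$$\|x^{k+1}-x^*\|\le KNr_k=o(\|d^k\|)=o\big(\|x^{k+1}-x^*\|+\|x^k-x^*\|\big),$$

and (c) follows. □

Inequality (4.3) may be compared with Theorem 3.2 of [8], whose right hand side contains the extra term $\tfrac12\sum(\mu_i-\lambda_i^*)d^T\nabla^2c_i(x^*)d$. Rule (1.5) makes that term negligible. Through (3.14) it also forces the subproblem multipliers to converge, however they are selected, and this is what gives superlinear convergence at a degenerate solution.

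A second order rate is available under the usual Slater condition, which still allows dependent normals and failure of strict complementarity.

**Theorem 4.3**

Let i)–iv) hold, and suppose that some feasible point $\hat x$ has $c_i(\hat x)<0$ for every non-affine $c_i$. If the Newton version does not stop, then

$$r_k=O(r_{k-1}^2),\qquad\|x^{k+1}-x^*\|=O(r_k).$$

In particular $x^k\to x^*$ R-quadratically.

**Proof:**

For large $k$, Theorem 2.3 gives the second estimate. It also gives vectors $\nu^k\in\Lambda$ with $\nu^k\le\mu^k$ and $\|\nu^k-\lambda^k\|=O(r_k)$. By (3.4) there is a constant $C$ such that

$$\nu^k\le\mu^k\le\nu^{k-1}+Cr_{k-1}\mathbf 1. \tag{4.4}$$

For each constraint active at $x^*$, put $a_i=-(\hat x-x^*)^T\nabla c_i(x^*)$. Convexity gives $a_i\ge-c_i(\hat x)\ge0$, so $a_i>0$ if $c_i$ is not affine. Both $\nu^k$ and $\nu^{k-1}$ vanish on the inactive constraints, and (2.1) gives

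$$\sum_{i\text{ active}}a_i(\nu_i^k-\nu_i^{k-1})=0.$$

By (4.4), each term of this sum is bounded above by a constant multiple of $r_{k-1}$. Since the sum is zero, each term is $O(r_{k-1})$ in absolute value. Thus $\nu_i^k-\nu_i^{k-1}=O(r_{k-1})$ for every non-affine constraint. For these constraints, (4.4) gives

$$0\le\mu_i^k-\lambda_i^k=O(r_{k-1}+r_k).$$

Affine constraints do not contribute to $G$. Once $\alpha^k=1$, equations (2.2), (3.5) and assumption iv) give

$$\nabla L(x^{k+1},\lambda^k)=\big[G(x^k,\lambda^k)-G(x^k,\mu^k)-\delta_kI\big]d^k+O(\|d^k\|^2).$$

As $\delta_k\le r_{k-1}$, we conclude that $r_k=O\big(\|d^k\|(\|d^k\|+r_{k-1}+r_k)\big)$. Finally, Theorem 4.2(c) shows that $\|d^k\|=O(\|x^k-x^*\|)=O(r_{k-1})$, which tends to zero. Hence $r_k=O(r_{k-1}^2)$. □

## 5. Comparison with Other Techniques

We first show that problem QP with fixed parameters satisfying (1.3) is inadequate under our assumptions. Take $n=4$ and

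$$f(x)=-x_4,\qquad c_i(x)=x_4+\tfrac12\|x\|^2-\tfrac1{20}x_i^2,\quad i=1,2,3. \tag{5.1}$$

Here $x^*=0$ and $\Lambda$ is the unit simplex. Assumptions i)–iv) and the Slater condition hold. Consider the feasible points $x=(t,0,0,\sqrt{1-t^2}-1)$ as $t\downarrow0$. Let $H=G(x,\hat\lambda)$, where the estimate $\hat\lambda$ tends to any point of $\Lambda$. This matrix is diagonal, with $H_{44}\to1$ and $0.9/H_{11}\to u$ for some $u\in[0.9,1]$.

Solving the Kuhn-Tucker equations of QP with only the first constraint active gives $d_2=d_3=0$ and

$$\lambda_1\to1,\qquad d_1/t\to-u,\qquad d_4/t^2\to0.05+0.9u.$$

The other two linearized constraints equal $(0.05-0.1u+o(1))t^2<0$. So this is the solution of QP for small $t$, and its multiplier is unique. A fixed $\mu$ satisfying (1.3) throughout a neighbourhood of $x^*$ must therefore have $\mu_1\ge1$, and by symmetry $\mu\ge\mathbf 1$. But

$$c_1(x+d)/t^2\to0.45u^2,\qquad c_i(x+d)/t^2\to0.05-0.1u+0.5u^2\quad(i=2,3).$$

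For every such $\mu$, it follows that

$$P(x+d,\mu)-P(x,\mu)\ge(1.45u^2-1.1u+0.05+o(1))\,t^2>0.2\,t^2$$

when $t$ is small. Thus the unit step is refused at points arbitrarily close to the solution, although Theorems 4.2 and 4.3 apply to (5.1).

The established remedies for the Maratos effect alter the step or the acceptance test. Second order corrections [11,21] require further constraint values. The watchdog technique [6] and non-monotone searches [22] allow the merit function to rise, and Berahas, Bollapragada and Shi [2] relax the test by adding curvature terms. These techniques cover non-convex problems, but their rate analyses assume independent constraint normals. The method of section 3 solves one subproblem per iteration, searches along a straight line, and never discards an iterate.

The closest idea after Coope's is that of Bonnans [3]. He obtains unit steps from a different exact penalty function, in which a small non-smooth term is added to a Lagrangian with an accurate multiplier estimate. The vector $\mu^k$ plays a similar role here, while the merit function remains (1.2). Letting each $\mu_i$ follow $\lambda_i^k$ downwards goes back to Powell [24], whose rule can cycle [5]. Rule (1.5) differs in that it never raises a parameter, and Theorem 2.3 shows that it preserves exactness once $N$ is large. Confining multiplier estimates to a box in order to stabilize them is also an old idea, used for instance in [12,20].

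For degenerate problems, the principal alternative is the stabilized SQP method of Wright [26] and Hager [14]. Fernández and Solodov [10] prove local superlinear convergence of its primal-dual sequence under second order sufficiency alone. Fernández [9] gives a local quasi-Newton result, and Gill, Kungurtsev and Robinson [13] analyse a globalization based on a primal-dual augmented Lagrangian. Wu, Wang and Hu [27] show that the primal iterates of stabilized SQP need not converge Q-superlinearly, and they recover a Q-quadratic primal rate locally by correcting the multipliers.

The local results for stabilized SQP allow non-convex problems and a weaker curvature condition than iii), so Theorem 4.2 does not contain them. For the convex problems considered here, it adds acceptance of unit steps by the ordinary $L_1$ function. It also gives a one-step primal rate from an arbitrary starting point and an arbitrary positive definite initial matrix.

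The BFGS part of Theorem 4.2 is a constrained counterpart of the global results of Powell [23] and Byrd and Nocedal [4]. Chen [7] has a result of this kind for linear constraints. Armand, Gilbert and Jan-Jégou [1] treat nonlinear convex constraints by an interior point method, but their superlinear rate concerns the subproblem with a fixed parameter, not NLP itself.

## 6. Concluding Remarks

Under assumptions i)–iii), one rule for the penalty parameters gives the elastic SQP method global convergence, unit steps and a superlinear rate, with iv) needed in addition for the BFGS version.

Assumption iii) can be relaxed by rescaling the constraints. Suppose only that, for each $\nu\in\Lambda$, the matrix $G(x^*,\nu)$ is positive definite on the subspace orthogonal to the normals $\nabla c_i(x^*)$ with $\nu_i>0$. This is the strong second order sufficient condition. The familiar substitution of $\exp(c_i)-1$ for $c_i$ preserves convexity, smoothness, the feasible set and $\Lambda$. It adds $\sum\nu_i\nabla c_i(x^*)\nabla c_i(x^*)^T$ to the positive semidefinite matrix $G(x^*,\nu)$. The rescaled problem therefore satisfies iii), and Theorem 4.2 applies to it.

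Convexity is used throughout, and nothing is claimed for non-convex constraints. The formulae (3.2) and (3.3) were chosen to keep the proofs short. They are not scale invariant, and their numerical performance has not been tested.
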